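# Target-Oriented Soft-Robust Inverse Reinforcement Learning with True-Return Guarantees Has a Polynomial-Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent trained by inverse reinforcement learning (IRL) is unsure of both her reward and her dynamics. Target-oriented soft-robust IRL (SRIRL) addresses the two ambiguities together, but the quantity it minimizes is a violation of flow constraints. We study the guarantee that this quantity stands in for: under every deviation of size $r$ from the empirical kernel, the true mean-CVaR performance should be at least $\tau-kr$. We give a polynomial-time approximation scheme for this problem when each row of the empirical kernel has boundedly many nonzero entries. For every fixed $\delta>0$, it either certifies that the guarantee is unattainable or returns a policy that attains it up to $\delta$. The running time is polynomial in the numbers of states, actions, features, and reward samples, and in the bit length of the discount factor. The main idea is that nature's interventions can be announced to the agent at almost no gain to her, provided that they are mixed with false alarms. Unless P = NP, the scheme cannot be made fully polynomial, restricted to stationary policies, or extended to arbitrary restrictions on next states.

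## 1 Introduction

In IRL, many rewards explain the same demonstration, and the learner may act under dynamics that differ from the expert's. Bayesian robust optimization for imitation learning (Brown et al., 2020) handles the first difficulty by mixing the mean and the conditional value-at-risk (CVaR) over a reward posterior. SRIRL (Anonymous, 2025) adds robust satisficing (Long et al., 2023) to handle the second. The user states a target $\tau$ instead of an ambiguity radius, and performance is meant to degrade slowly as the kernel moves away from its estimate.

SRIRL obtains a convex program by applying satisficing to the Bellman flow constraints. This leaves open whether one can efficiently find a policy whose *return* degrades as slowly as possible. Such a policy must serve all plausible rewards and all radii at once, and each of them has its own worst-case kernel. The general methods for this task are exponential. A linear program over histories is exponential in the horizon, and dynamic programming over Pareto sets is exponential in the number of objectives.

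We avoid both dependencies, and our contributions are as follows. (*i*) We give, to our knowledge, the first polynomial-time approximation scheme for this problem. It allows any number of features and reward samples, and it also covers robust IRL with a prescribed radius. (*ii*) For radii of order $1-\gamma$, where $\gamma$ is the discount factor, we prove that it suffices to remember a constant number of randomly selected transitions, however many objectives there are. The best such policy is found by a linear program. (*iii*) For larger radii, we show that a simple online rule nearly matches an agent who is told the reward and the radius. (*iv*) We prove three hardness results that delimit the scheme.

Section 2 fixes the setting, Section 3 states the main theorem, Section 4 describes the algorithm, and Section 5 gives the hardness results. Related work is in Appendix A and proofs are in Appendix B.

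**Notation.** Vectors are boldface, $\mathbf e$ is the all-ones vector, and $\mathbf e_i$ is a standard basis vector. We write $\Delta^S$ for the probability simplex, $[x]_+=\max\{0,x\}$, and $\lambda=1-\gamma$.

## 2 Preliminaries

### 2.1 Markov Decision Processes

We consider a Markov decision process (MDP) with $S$ states, $A$ actions, initial distribution $\boldsymbol d$, discount factor $\gamma\in(0,1)$, and empirical kernel $\hat{\boldsymbol p}$. The *branching number* $b$ is the largest number of nonzero entries in a row $\hat{\boldsymbol p}_{s,a}$. Deterministic empirical dynamics, such as those of the quadruped application of SRIRL, have $b=1$. For $r\in[0,1]$, let
$$\mathcal P_{s,a}(r)=\{\boldsymbol p\in\Delta^S:\|\boldsymbol p-\hat{\boldsymbol p}_{s,a}\|_\infty\le r\}.$$
Perturbed rows need not be sparse.

A policy $\pi$ may randomize and use the history. A *nature of radius $r$* is a rule $\nu$ that picks a row in $\mathcal P_{s_t,a_t}(r)$ after each history $(s_0,a_0,\dots,s_t,a_t)$. Fixed kernels are special cases.

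For a single reward and radius, this is an $(s,a)$-rectangular robust MDP. Its value solves the robust Bellman equation, and against a stationary policy some fixed kernel is a worst nature (Iyengar, 2005; Nilim & El Ghaoui, 2005). When the row sets are rational polytopes given by inequalities, the value and an optimal stationary policy are computable in polynomial time, even with $\gamma$ in binary (Suilen & Pérez, 2026, Theorem 16).

### 2.2 Linear Rewards and Risk Measures

Let $\boldsymbol f_{s,a}\in\mathbb R^K$ be the features, $\boldsymbol f_{\rm E}$ the expert's discounted feature count, and $\boldsymbol w_1,\dots,\boldsymbol w_N$ the posterior samples. Put $\boldsymbol g_{s,a}=\boldsymbol f_{s,a}-\lambda\boldsymbol f_{\rm E}$, and scale so that $\|\boldsymbol g_{s,a}\|_2\le1$ and $\|\boldsymbol w_i\|_2\le1$. With an independent time $T$ satisfying $\Pr[T=t]=\lambda\gamma^t$, the normalized feature margin over the expert is
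$$\boldsymbol\phi(\pi,\nu)=\mathbb E^{\pi,\nu}[\boldsymbol g_{s_T,a_T}].$$
The soft-robust performance is $\omega$ times the mean plus $1-\omega$ times the $\mathrm{CVaR}_\varepsilon$ of the numbers $\boldsymbol w_i^\top\boldsymbol\phi$. By the dual form of CVaR, it equals
$$\mathrm R(\pi,\nu)=\min_{\boldsymbol w\in\mathcal W}\boldsymbol w^\top\boldsymbol\phi(\pi,\nu),\qquad 
\mathcal W=\Big\{\sum_i\big(\tfrac\omega N+(1-\omega)q_i\big)\boldsymbol w_i:\boldsymbol q\in\Delta^N,\ q_i\le\tfrac1{N\varepsilon}\Big\}.$$

### 2.3 Satisficing the Flow Constraints

SRIRL chooses a nominal occupancy measure $\boldsymbol u$ that reaches the target. It minimizes a weighted sum of numbers $k_s$ subject to
$$\Big|\gamma\sum_{s',a}u_{s',a}(p_{s',a,s}-\hat p_{s',a,s})\Big|\le k_s\|\boldsymbol p-\hat{\boldsymbol p}\|_\infty\qquad\text{for all kernels }\boldsymbol p\text{ and states }s.$$
Suppose that no row of $\hat{\boldsymbol p}$ is a point mass. Every row can then shift the same small mass to $s$, so the least feasible $k_s$ is $\gamma\,\mathbf e^\top\boldsymbol u=\gamma/\lambda$ for every $\boldsymbol u$. In this case the objective does not distinguish between policies.

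## 3 Guarantees on the True Return

An instance also specifies a base radius $r_0\in[0,1]$. A policy $\pi$ *meets* $(\tau,k)$ if
$$\mathrm R(\pi,\nu)\ge\tau-k[r-r_0]_+\qquad\text{for all }r\in[0,1]\text{ and all natures }\nu\text{ of radius }r.\tag{1}$$
The case $r_0=0$ is robust satisficing with fragility $k$. The case $k=\infty$, with $\infty\cdot0=0$, is robust IRL at radius $r_0$.

**Theorem 1** *Given a rational instance of bit length $L$ and $\delta\in(0,1)$, one can in time $L^{\mathcal O(b^2\delta^{-13})}$ either correctly report that no policy meets $(\tau,k)$, or return a policy that meets $(\tau-\delta,k)$.*

The returned policy is either an explicit finite-memory controller or the online rule in Algorithm 1. Bisection gives the optimization version.

**Corollary 1** *Let $r_0=0$, and let $k^\star$ be the infimum of the $k$ for which some policy meets $(\tau,k)$. If $k^\star<\infty$, then within the same time bound one can compute $k\le k^\star$ and a policy that meets $(\tau-\delta,k)$.*

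For a stationary policy, (1) is equivalent to the same requirement over fixed kernels. Up to $\delta$, the output therefore competes with every policy that SRIRL could return, under SRIRL's own notion of ambiguity.

The proofs use only that the balls are nested polytopes, lie inside $\mathcal P_{s,a}(r)$, and contain all points $(1-r)\hat{\boldsymbol p}_{s,a}+r\mathbf e_{s'}$. Theorem 1 thus also holds for total variation balls and contamination balls.

## 4 The Approximation Scheme

We may assume that $\tau\in[-1,1]$ and that $1/\delta$ is an integer of at least 10. For a shortfall $y\ge0$, let
$$r(y)=\max\{r\in[0,1]:k[r-r_0]_+\le y\}.$$
Requirement (1) says that the performance against radius $r(y)$ is at least $\tau-y$. Only $y\le2$ matters, because $\mathrm R\ge-1$.

An *objective* $(c,r,\tau')$ consists of a reward $c(s,a)\in[-1,1]$, a radius, and a target. A policy *attains it with error $e$* if $\mathbb E[c(s_T,a_T)]\ge\tau'-e$ against all natures of radius $r$.

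**Proposition 1** *In time $L^{\mathcal O(\delta^{-2})}$ one can list a family of objectives with two properties. (i) A policy that meets $(\tau,k)$ attains all of them with error $0$. (ii) For every $\boldsymbol w\in\mathcal W$ and $y\in[0,2]$, the family has a member whose attainment with error $e$ implies $\boldsymbol w^\top\boldsymbol\phi\ge\tau-y-e-2\delta$ against radius $r(y)$.*

The radii in this family lie between $r(\delta)$ and $r(2)\le(2/\delta)r(\delta)$. Relative to $\lambda$, they are therefore either all bounded or all large. We treat the two cases in turn.

### 4.1 A Linear Program for Small Radii

Consider any objectives $(c_j,r_j,\tau_j)$, $j=1,\dots,m$, with $r_j\le C\lambda$ for some $C\ge1$. Set
$$\rho=\frac{6bC^2\lambda}{\delta^2},\qquad J=\Big\lceil\frac{6b^2C^2}{\delta^3}\Big\rceil,\qquad \underline p_{s,a,s'}=[\hat p_{s,a,s'}-\rho]_+.$$
Since $\rho\ge2C\lambda$, every admissible row $\boldsymbol p$ satisfies $\boldsymbol p\ge\underline{\boldsymbol p}_{s,a}$.

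In the *flagged game*, each transition carries a public bit. When nature picks $\boldsymbol p$, the process moves to $s'$ without a flag with probability $\underline p_{s,a,s'}$, and with a flag with probability $p_{s'}-\underline p_{s,a,s'}$. Nature influences only flagged transitions, and each step is flagged with probability at most $b\rho$. Between flags, the agent faces an ordinary MDP.

A *record* $h$ is the list of flagged transitions $(s,a,s')$ so far, without their times. For $|h|<J$ we introduce $\boldsymbol u^h\in\mathbb R^{S\cdot A}_+$, and for $|h|\le J$ we introduce $v_j^h\in\mathbb R$. Let $\boldsymbol d^\varnothing=\boldsymbol d$ and $\boldsymbol d^{h(s,a,s')}=\gamma u^h_{s,a}\mathbf e_{s'}$. Consider the following constraints, for all $s$ and $j$:
$$
\begin{aligned}
&\sum_au^h_{s,a}-\gamma\sum_{s',a}\underline p_{s',a,s}u^h_{s',a}=d^h_s&&|h|<J,\\
&v^h_j\le\lambda\sum_{s,a}u^h_{s,a}c_j(s,a)+\sum_{s,a}\ \min_{\boldsymbol p\in\mathcal P_{s,a}(r_j)}\sum_{s'}(p_{s'}-\underline p_{s,a,s'})\,v_j^{h(s,a,s')}&&|h|<J,\\
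&v^h_j\le\mathbf e^\top\boldsymbol d^h&&|h|=J,\\
&v^\varnothing_j\ge\tau_j.
\end{aligned}\tag{2}
$$
Dualizing each minimum turns (2) into a linear program with $m(S^2A)^{\mathcal O(J)}$ variables and constraints. This count does not depend on $\gamma$.

**Proposition 2** *If some policy attains all $m$ objectives with error $0$, then (2) is feasible.*

The real environment supplies no flags, so the agent generates them herself. After a transition $(s,a,s')$, she raises a flag with probability $\min\{1,\rho/\hat p_{s,a,s'}\}$, read as $1$ when $\hat p_{s,a,s'}=0$. With record $h$ at state $s$, she plays $a$ with probability proportional to $u^h_{s,a}$. She plays arbitrarily if these weights all vanish or if $J$ flags have occurred.

**Proposition 3** *For every feasible solution of (2), this policy attains all $m$ objectives with error $3\delta$ in the original MDP.*

The simulated flags can be wrong with probability of order $C\lambda$ per step, which is too large to sum over the horizon. However, the false alarms reduce the *relative entropy* between true and simulated flags to $\mathcal O(\delta^2\lambda)$ per step. The two processes are then close in law for every nature, so the number of objectives plays no role in the error.

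### 4.2 An Online Rule for Large Radii

Let $\boldsymbol V_{\boldsymbol w,y}$ be the value vector of the robust MDP with reward $\lambda\boldsymbol w^\top\boldsymbol g_{s,a}$ and radius $r(y)$. The following rule adjusts a reward vector and a tolerated shortfall as it runs.

**Algorithm 1.** Start with any $\boldsymbol w^0\in\mathcal W$ and $y_0=\delta$. Put $\theta=\lambda/\delta^3$. In epoch $n=0,1,\dots$:

1. Follow an optimal policy for $\boldsymbol V_{\boldsymbol w^n,y_n}$. After each step, end the epoch with probability $\zeta=(\theta-\lambda)/\gamma$.
2. Let $\boldsymbol x_n$ be the vector $\boldsymbol g_{s,a}$ of the epoch's last step, and put $\xi_n=\tau-5\delta-y_n-\boldsymbol x_n^\top\boldsymbol w^n$.
3. Set $\boldsymbol w^{n+1}=\mathrm{Proj}_{\mathcal W}(\boldsymbol w^n-\delta\boldsymbol x_n)$ and $y_{n+1}=\max\{\delta,\,y_n+\delta^2\xi_n\}$.

Each epoch needs one robust MDP and one Euclidean projection. The updates are piecewise affine with coefficients of polynomial size, so their cost in epoch $n$ is polynomial in $L$, $n$, and $\log(1/\delta)$.

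**Proposition 4** *Let $\tau\in[-2,1]$ and $\lambda\le\delta^4r(\delta)$. Suppose that $\boldsymbol d^\top\boldsymbol V_{\boldsymbol w,y}\ge\tau-y$ for all $\boldsymbol w\in\mathcal W$ and $y\in[0,2]$. Then Algorithm 1 meets $(\tau-27\delta,k)$.*

The hypothesis allows a different policy for each reward and radius, and it does not involve $b$. For $r_0=0$ and an arbitrary empirical kernel, knowing neither the reward nor the radius thus costs $\mathcal O\big(((1+k)(1-\gamma))^{1/5}\big)$ in the target.

## 5 Limits of Approximation

**Proposition 5** *It is NP-hard to distinguish instances in which some policy meets $(\tau,k)$ from those in which none meets $(\tau-\delta,k)$, with $b=1$ and $r_0=0$, in each of the following settings.*

*(i) The accuracy $\delta$ is an inverse polynomial in the instance size.*

*(ii) Only stationary policies are allowed, $\delta=1/100$, $\gamma=1/2$, and $K=N=2$.*

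*(iii) The accuracy $\delta$ is an absolute constant, and each state-action pair has a prescribed set of possible next states.*

By (ii), the memory used in Theorem 1 is what makes the problem tractable. Part (iii) concerns the variant with limited next states in Appendix F.3 of the SRIRL paper. Section 4.1 applies unchanged to that variant, so the hardness arises only for radii much larger than $1-\gamma$.

## 6 Conclusion

Target guarantees on the true return can be approximated to any fixed accuracy in polynomial time, under joint reward and transition ambiguity. The result has three limitations. The exponent is large, so the scheme is a complexity result and not a practical solver. Dense empirical kernels are covered only in the regime of Proposition 4. Finally, for small radii we do not compete with history-dependent policies that rely on the kernel staying fixed. Removing the last two restrictions remains open.

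## A Related Work

Requirement (1) applies the criterion of Long et al. (2023) to the return, with a base radius as in Ben-Tal et al. (2006). Ruan et al. (2023) and SRIRL apply it to flow constraints. Xu & Mannor (2006) study the tradeoff between nominal and worst-case return, and Viano et al. (2021) study IRL under mismatched dynamics.

Because the reward and the radius stay fixed during a run, our problem is not rectangular. For general non-rectangular sets, policy evaluation is NP-hard (Wiesemann et al., 2013) and exact policy existence is undecidable (Suilen & Pérez, 2026). Kitamura et al. (2026) give further hardness results and counterexamples to subgradient dominance. After Proposition 1, the problem resembles the multi-objective stochastic games of Chen et al. (2013), who prove PSPACE-hardness and approximate Pareto sets. Proposition 5(ii) is in the spirit of Feinberg (2000).

Several of our tools are classical. Splitting a kernel by an auxiliary coin goes back to Nummelin (1978). Program (2) combines occupancy measures with the sequence form of Koller et al. (1994). Mannor et al. (2012) exploit a bounded number of observed deviations for a single objective. In our problem the deviations are not observed, and the new step is the proof that observation can be simulated.

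The update of $\boldsymbol w^n$ is online gradient descent (Zinkevich, 2003), used as in approachability (Blackwell, 1956; Shimkin & Shwartz, 1993) and apprenticeship learning (Syed & Schapire, 2007). The update of $y_n$ follows Simon's (1955) idea of adapting an aspiration level. Proposition 1 uses Maurey's sampling argument.

## B Proofs

*Proof of Proposition 1.* Each $\boldsymbol w\in\mathcal W$ is the mean of a distribution on the samples. The average of $\delta^{-2}$ independent draws has mean squared distance at most $\delta^2$ from $\boldsymbol w$. Enumerate all averages of $\delta^{-2}$ samples and project them onto $\mathcal W$ by convex quadratic programming. Projection is nonexpansive, so this gives a $\delta$-net $\mathcal W_0\subseteq\mathcal W$.

Take the objectives $(\boldsymbol w'^\top\boldsymbol g,\ r(y'),\ \tau-y')$ for $\boldsymbol w'\in\mathcal W_0$ and $y'\in\{\delta,2\delta,\dots,2\}$. Part (i) is immediate. For (ii), choose $\|\boldsymbol w'-\boldsymbol w\|_2\le\delta$ and $y\le y'\le y+\delta$, and use $\|\boldsymbol\phi\|_2\le1$ and $r(y')\ge r(y)$. $\square$

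*Proof of Proposition 2.* Let $\pi$ attain all objectives. For a history $\eta$ ending in state $s$, let $V_j(\eta)\in[-1,1]$ be the worst-case normalized continuation value of $\pi$ for objective $j$. Nature may pick any row now and continue optimally. Hence, for every $\boldsymbol p_{s,a}\in\mathcal P_{s,a}(r_j)$,
$$V_j(\eta)\le\sum_a\pi(a|\eta)\Big[\lambda c_j(s,a)+\gamma\sum_{s'}\underline p_{s,a,s'}V_j(\eta as')+\gamma\sum_{s'}(p_{s,a,s'}-\underline p_{s,a,s'})V_j(\eta as')\Big].\tag{3}$$

Attach flags to histories, and let $\pi$ and $V_j$ ignore them. Give a flagged history with $t$ transitions the weight
$$\mu(\eta)=d_{s_0}\gamma^t\prod_{i<t}\pi(a_i|\eta_i)\prod_{i<t\ \text{unflagged}}\underline p_{s_i,a_i,s_{i+1}},$$
where $\eta_i$ is its prefix ending in $s_i$. Say that $\eta$ *enters* its record if $t=0$ or its last transition is flagged. Define
$$u^h_{s,a}=\sum_{\eta\text{ with record }h\text{, ending in }s}\mu(\eta)\pi(a|\eta),\qquad v^h_j=\sum_{\eta\text{ entering }h}\mu(\eta)V_j(\eta).$$
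The weights of the histories entering $h$, grouped by final state, form $\boldsymbol d^h$. Each further unflagged step multiplies total weight by at most $\gamma$. Induction on $|h|$ shows that all these sums converge absolutely. Separating entering from non-entering histories gives the flow equations in (2).

Now fix $h$, $j$, and one admissible row for each $(s,a)$. Multiply (3) by $\mu(\eta)$ and sum over all $\eta$ with record $h$. The middle terms on the right cancel the non-entering histories on the left, leaving
$$v^h_j\le\lambda\sum_{s,a}u^h_{s,a}c_j(s,a)+\sum_{s,a,s'}(p_{s,a,s'}-\underline p_{s,a,s'})v_j^{h(s,a,s')}.$$
Minimizing over the rows gives the second line of (2). The third follows from $V_j\le1$. The fourth holds because $v_j^\varnothing$ is the worst-case value of $\pi$. $\square$

*Proof of Proposition 3.* Fix $j$ and a nature of radius $r_j$, which may even observe past flags.

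*Step 1: the flagged game.* Run the policy with true flags. Count the payoff as $c_j(s_T,a_T)$ if fewer than $J$ of the first $T$ transitions are flagged, and as $1$ otherwise. Write $M_h=\mathbf e^\top\boldsymbol d^h$.

If $M_h=0$, summing the flow equations gives $\boldsymbol u^h=\boldsymbol 0$. All extensions of $h$ then have zero mass too, and backward induction gives $v_j^h\le0$.

If $M_h>0$, we claim that the conditional expected payoff on entering $h$ is at least $v^h_j/M_h$. This is clear for $|h|=J$. Let $|h|<J$. Until the next flag, the dynamics are given by $\underline{\boldsymbol p}$ and do not depend on nature. The discounted occupancy of this segment is the unique solution of the flow equations for the policy used there, so it equals $\boldsymbol u^h/M_h$.

At a visit to $(s,a)$ with $u^h_{s,a}>0$, the next record has mass $\gamma u^h_{s,a}$. By induction, whichever row nature picks, the discounted contribution of the flagged successors is at least
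$$\frac1{u^h_{s,a}}\min_{\boldsymbol p\in\mathcal P_{s,a}(r_j)}\sum_{s'}(p_{s'}-\underline p_{s,a,s'})v_j^{h(s,a,s')}.$$
Weight these terms by $u^h_{s,a}/M_h$ and add the rewards of the segment. Pairs with $u^h_{s,a}=0$ contribute nonpositive terms to (2), so the second line of (2) proves the claim. For $h=\varnothing$, the expected payoff is therefore at least $\tau_j$.

The expected number of flags among the first $T$ transitions is at most $b\rho\,\mathbb E[T]\le b\rho/\lambda\le\delta J$. By Markov's inequality, $J$ flags occur with probability at most $\delta$. Thus $\mathbb E[c_j(s_T,a_T)]\ge\tau_j-2\delta$ in the flagged game.

*Step 2: simulated flags.* Fix $(s,a)$ and nature's row $\boldsymbol p$. Let $P$ and $Q$ be the laws of (next state, flag) under true and simulated flags, respectively. If $\hat p_{s,a,s'}\le\rho$, both put mass $p_{s'}$ on $(s',1)$ and none on $(s',0)$.

For each of the at most $b$ other states, write $q=\hat p_{s,a,s'}>\rho$ and $z=p_{s'}-q$, so that $|z|\le C\lambda\le\rho/2$. Then
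$$P(s',0)=q-\rho,\quad P(s',1)=\rho+z,\quad Q(s',0)=(q-\rho)(1+z/q),\quad Q(s',1)=\rho(1+z/q).$$
Both differences have absolute value $|z|(1-\rho/q)$. This state therefore contributes
$$z^2(1-\rho/q)^2\Big(\frac1{q-\rho}+\frac1{\rho+z}\Big)\le z^2\Big(\frac1q+\frac2\rho\Big)\le\frac{3C^2\lambda^2}\rho$$
to $\chi^2(Q\|P)$. Hence $\mathrm{KL}(Q\|P)\le\chi^2(Q\|P)\le3bC^2\lambda^2/\rho=\lambda\delta^2/2$.

The agent and nature follow the same rules in both processes. By the chain rule, the relative entropy between the two laws of the flagged trajectory up to $(s_T,a_T)$ is at most $\mathbb E[T]\lambda\delta^2/2\le\delta^2/2$. Pinsker's inequality bounds their $L_1$ distance by $\delta$. Since $|c_j|\le1$, the real policy earns at least $\tau_j-3\delta$. $\square$

*Proof of Proposition 4.* Fix $y\in[0,2]$ and a nature of radius $r(y)$. Put $\beta=\delta^3$. By induction, $y_n\in[\delta,2]$, and hence $|\xi_n|\le6$.

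*Step 1: values vary little across states.* Let $\boldsymbol V=\boldsymbol V_{\boldsymbol w^n,y_n}$ and $\sigma=r(\delta)$. In this robust MDP, nature may send mass $\sigma$ to a state minimizing $V$. The Bellman equation gives
$$\max V\le\lambda+\gamma\big[(1-\sigma)\max V+\sigma\min V\big],\qquad\min V\ge-\lambda+\gamma\min V.$$
Subtracting shows that $D=\max V-\min V\le2\lambda/\sigma\le2\delta^4$.

*Step 2: a change of clock.* Note that $\lambda<\theta\le\delta$. Let $\mathbb E'$ refer to the same process, except that epochs end with probability $\theta$ instead of $\zeta$. For a pattern of $n$ epoch endings in the first $t$ steps,
$$\lambda\gamma^t\zeta^n(1-\zeta)^{t-n}=\beta(1-\beta)^n\cdot\theta^{n+1}(1-\theta)^{t-n}.$$
The last factor is the probability, under the new clock, of that pattern followed by an ending at step $t$. Define $\langle a_n\rangle=\sum_n\beta(1-\beta)^n\mathbb E'[a_n]$. It follows that $\boldsymbol\phi=\langle\boldsymbol x_n\rangle$. For bounded sequences, we also have
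$$\langle a_{n+1}-a_n\rangle=\beta\big(\langle a_{n+1}\rangle-\mathbb E'[a_0]\big).\tag{4}$$

*Step 3: one epoch.* Condition on the past at the start of epoch $n$, and suppose that $y_n\ge y$. Nature's rows are then admissible for $\boldsymbol V$, so each step of the epoch satisfies
$$\lambda\,\boldsymbol g_{s_t,a_t}^\top\boldsymbol w^n\ge V(s_t)-\gamma\,\mathbb E'[V(s_{t+1})\mid\text{past}].$$
The epoch has expected length $1/\theta$, and its expected sum of features is $\mathbb E'[\boldsymbol x_n]/\theta$. Summing over the epoch and telescoping gives $\beta\,\mathbb E'[\boldsymbol x_n^\top\boldsymbol w^n]\ge\beta\min V-D$. Therefore
$$\mathbb E'[\boldsymbol x_n^\top\boldsymbol w^n]\ge\boldsymbol d^\top\boldsymbol V-D(1+1/\beta)\ge\tau-y_n-4\delta.$$
Thus $\xi_n$ has conditional mean at most $-\delta$ whenever $y_n\ge y$.

*Step 4: the tolerated shortfall.* Let $e_n=[y_n-\max\{y,\delta\}]_+$. Then $e_0=0$ and $e_{n+1}\le[e_n+\delta^2\xi_n]_+$. Step 3 gives
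$$\mathbb E'[e_{n+1}^2-e_n^2]\le-2\delta^3\,\mathbb E'[e_n]+36\delta^4.$$
By (4), $\langle e_{n+1}^2-e_n^2\rangle\ge0$. Hence $\langle e_n\rangle\le18\delta$ and $\langle y_n\rangle\le y+19\delta$. Moreover, $\xi_n\le(y_{n+1}-y_n)/\delta^2$, so (4) gives $\langle\xi_n\rangle\le2\delta$. By the definition of $\xi_n$,
$$\langle\boldsymbol x_n^\top\boldsymbol w^n\rangle\ge\tau-y-26\delta.$$

*Step 5: the reward.* For $\boldsymbol w\in\mathcal W$, let $D_n=\|\boldsymbol w^n-\boldsymbol w\|_2^2\le4$. Nonexpansiveness of the projection gives
$$\boldsymbol x_n^\top(\boldsymbol w^n-\boldsymbol w)\le\frac{D_n-D_{n+1}}{2\delta}+\frac\delta2.$$
By (4), the weighted average of the right side is at most $2\delta^2+\delta/2\le\delta$. Hence $\boldsymbol w^\top\boldsymbol\phi\ge\tau-y-27\delta$. $\square$

*Proof of Theorem 1.* If $\tau>1$, report infeasibility. If $\tau<-1$, return any policy. Otherwise, list the objectives of Proposition 1.

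Suppose first that $\lambda\le\delta^4r(\delta)$. Solve the robust MDP of each objective separately. If one misses its target, no policy meets $(\tau,k)$. Otherwise, Proposition 1(ii) gives the hypothesis of Proposition 4 with target $\tau-2\delta$. Algorithm 1, run with that target, meets $(\tau-29\delta,k)$.

Suppose next that $\lambda>\delta^4r(\delta)$. All radii are at most $(2/\delta)r(\delta)\le C\lambda$ with $C=2\delta^{-5}$. Solve (2), for which $J=\lceil24b^2\delta^{-13}\rceil$. If it is infeasible, Propositions 1(i) and 2 show that no policy meets $(\tau,k)$. Otherwise, Propositions 3 and 1(ii) give a policy that meets $(\tau-5\delta,k)$.

Running this procedure with accuracy $1/\lceil29/\delta\rceil$ proves the theorem. $\square$

*Proof of Corollary 1.* A row of radius $r$ is within total variation $br$ of the empirical row. By coupling, performance changes by at most $2br\,\mathbb E[T]\le2br/\lambda$. So a finite $k^\star$ implies that some policy meets $(\tau,2b/\lambda)$.

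Use Theorem 1 with accuracy $\delta/2$. If it returns a policy for $k=0$, stop. Otherwise, bisect $[0,2b/\lambda]$, keeping a rejected lower end $k_-$ and an accepted upper end $k_+$, until $k_+-k_-\le\delta/2$. Then $k_-\le k^\star$. Since $r\le1$, the policy returned for $k_+$ meets $(\tau-\delta,k_-)$. $\square$

*Proof of Proposition 5.* In all three parts, take $\boldsymbol w_i=\mathbf e_i$, $N=K$, $\omega=0$, $\varepsilon=1/N$, and $\boldsymbol f_{\rm E}=\boldsymbol 0$. Performance is then the smallest coordinate of $\boldsymbol\phi$. We reduce from a 3-CNF formula with $n$ variables and $M$ clauses, and pad action sets with duplicates.

*(i)* Use one coordinate per literal and an extra coordinate $0$. The empirical dynamics form a chain of $B=2n+2M$ steps, ending in an absorbing sink with zero features.

- In each of the first $n$ steps, the agent picks a literal $l$ of the corresponding variable and receives $+\mathbf e_l$.
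- For each clause, she *claims* one of its literals $l$, receives $-\mathbf e_l$, and receives $+\mathbf e_l$ in the next step.
- In each of the last $n$ steps, she picks a literal $l$ of the corresponding variable and receives $-\mathbf e_l$.

At every chain state she may instead quit to the sink, receiving $-k\mathbf e_0$. Multiply the features at chain position $t$ by $\gamma^{B-t}$, so that all payments along the chain have weight $\kappa=\lambda\gamma^B$. Set
$$\lambda=\frac1{2B},\qquad\tau=0,\qquad k=\frac\kappa{16n},\qquad\delta=\frac{\kappa k}{2n+2}.$$

If the formula is satisfiable, the agent uses a satisfying assignment throughout. After an unexpected transition, she quits whenever she is outside the sink. All partial sums in the literal coordinates are nonnegative. She quits with probability at most $r$ at each time, so coordinate $0$ is at least $-kr$.

Suppose that the formula is unsatisfiable and a policy meets $(-\delta,k)$. Coordinate $0$ shows that it quits with probability at most $1/(2n+2)$ under $\hat{\boldsymbol p}$. For each literal $l$, consider the kernel that sends the agent to the sink as soon as she claims $l$. Couple these processes with the run under $\hat{\boldsymbol p}$.

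On a run without quitting, let $\alpha_l$ and $\alpha'_l$ indicate her first and last assignments. Under the kernel for $l$, coordinate $l$ totals $\kappa(\alpha_l-1)$ if $l$ is claimed, and $\kappa(\alpha_l-\alpha'_l)$ otherwise. Some claimed literal has $\alpha'_l=0$, so these totals sum to at most $-\kappa$. On any other run they sum to at most $n\kappa$. Some literal therefore has expected total at most $-\kappa/(4n)<-\delta-k$, a contradiction.

*(ii)* We describe two-dimensional costs and let $\boldsymbol g$ be $-\frac12$ times the cost. The initial state is an absorbing sink of zero cost.

- Each literal has a state with two actions, of costs $(1,0)$ and $(0,1)$, both leading to the sink.
- Each variable has a state whose actions cost $(1,\frac12)$ and lead to its two literal states.
- Each clause has a state whose actions cost $(\frac12,1)$ and lead to its literal states.

Set $\tau=0$ and $k=\frac14$. Let $x_l$ be the probability of the action $(1,0)$ at literal $l$.

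Since $b=1$, every row of radius $r$ follows $\hat{\boldsymbol p}$ with probability $1-r$ and restarts somewhere with probability $r$. Fix a stationary policy and a coordinate. Let $U(s)$ be the total cost from $s$ under $\hat{\boldsymbol p}$ with discount $\gamma(1-r)$. Summing over restart times, the worst-case normalized cost is $\gamma r\max_sU(s)$.

Given a satisfying assignment, set $x_l=1$ for true literals and $x_l=0$ for false ones. Choose the false literal at variable states and a true literal at clause states. Then $U\le1$ in both coordinates, so the policy meets $(0,\frac14)$.

If the formula is unsatisfiable, then either both literals of some variable have $x_l>\frac12$, or all literals of some clause have $x_l\le\frac12$. At $r=\frac12$, the corresponding state has $U\ge\frac98$ in one coordinate. Performance is then at most $-\frac9{64}=-kr-\frac1{64}$.

*(iii)* Feige (1998) shows that, for some rational $\eta>0$, the following is NP-hard. Given a 3-CNF formula in which every variable occurs in exactly five clauses, decide whether it is satisfiable or every assignment violates at least $\eta M$ clauses. Here $M=5n/3$.

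Use two coordinates $(l,+)$ and $(l,-)$ per literal. There are absorbing states $X_{l,\pm}$ with cost $\mathbf e_{l,\pm}$, and $Y_l$ with cost $\frac12(\mathbf e_{l,+}+\mathbf e_{l,-})$. Other states cost zero, and $\boldsymbol g$ is the negative of the cost.

The agent visits the variables in order. At each, she declares one literal $l$ false and picks a sign $\sigma$. The empirical kernel continues along the chain, and the only other possible next states are $X_{l,\sigma}$ and $Y_{\bar l}$. The chain ends in a state from which every clause state is possible, with the first clause as the empirical successor. At a clause state, the agent picks one of its literals $l$ and moves surely to $Y_l$. Set $\tau=-\frac12$, $k=0$, and $\lambda=\eta/(48(n+2))$.

Given a satisfying assignment, she declares it with uniform signs and picks true literals in clauses. A coordinate of a true literal never costs more than $\frac12$. A coordinate of a false literal incurs cost only if its sign is drawn, which has probability $\frac12$. The target is met.

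Otherwise, fix any policy. For coordinate $(l,\sigma)$, nature acts at the variable of $l$ as follows. It moves to $Y_l$ if $l$ is declared true, and to $X_{l,\sigma}$ if the agent picks $(l,\sigma)$. In the remaining case it waits, and finally selects the clause in which the agent is most likely to pick $l$.

Couple these $4n$ processes with an uninterrupted sequence of declarations. The four coordinates of a variable with false literal $l$ have total terminal cost
$$2+\tfrac12\max_{\text{clauses }G}\pi(l\mid G)\ \ge\ 2+\tfrac1{10}\sum_G\pi(l\mid G),$$
where $\pi$ is conditioned on the declarations. In a violated clause, the agent can pick only false literals. The sum over all variables is therefore at least $2n+\eta M/10$. Hence some coordinate has expected terminal cost at least $\frac12+\eta/24$. Absorption occurs within $n+2$ steps, so discounting removes at most $\eta/48$. Any $\delta<\eta/48$ completes the reduction. $\square$
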